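# Counting hidden particles in the learning of interacting particle systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for interacting particles usually takes the number $N$ of particles as known. We ask how many particles must be observed at equilibrium to determine both $N$ and the interaction potential when all the others are hidden. For non-quadratic potentials that are negative definite in every dimension and grow faster than a logarithm, the answer is three in dimension $d\ge2$ and four in dimension one, however large $N$ is. For quadratic potentials no number suffices. For a broad class of superlinear potentials, we give explicit formulas for $N$ and the potential in terms of the three-particle density that appears in the coercivity condition.

**Contents**

1. Introduction
2. Recovery of the potential from the stationary density
3. Identifiability for superlinear potentials
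4. Identifiability for slowly growing potentials
5. The least number of observed particles

Appendix A. Negative definite potentials

## 1 Introduction

Suppose that a few particles are observed in the system

$$
dX_i^t=\frac1N\sum_{j\ne i}\phi(|X_j^t-X_i^t|)(X_j^t-X_i^t)\,dt+dB_i^t,\qquad i=1,\dots,N, \tag{1.1}
$$

where $X_i^t\in\mathbb R^d$, the $B_i$ are independent standard Brownian motions, and $\phi(r)=\Phi'(r)/r$. Both $N$ and $\Phi$ are unknown. By a *potential* we mean a continuous function $\Phi:[0,\infty)\to\mathbb R$ with $\Phi(0)=0$ and $\Phi(r)/\log r\to\infty$. Functions of $r$ are also read as radial functions on $\mathbb R^d$.

Write $\mathbf r_{ij}=X_i-X_j$. The relative positions $(\mathbf r_{12},\dots,\mathbf r_{1N})$ have the stationary density [10, Section 2]

$$
\frac1Z\exp\Big(-\sum_{1\le i<j\le N}U(x_i-x_j)\Big),\qquad U=\frac2N\Phi,\quad x_1=0, \tag{1.2}
$$

in the variables $x_2,\dots,x_N$. Let $p_n$ be the marginal density of $(\mathbf r_{12},\dots,\mathbf r_{1n})$. It describes equilibrium snapshots of $n$ tagged particles. Our results concern these densities only, so well-posedness of (1.1) plays no role. A tilde marks the corresponding objects for a second pair $(\tilde N,\tilde\Phi)$.

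The density $p_3$ is central to the learning of $\phi$ for known $N$ [11, 12, 15]. At equilibrium, the coercivity condition of [10, 11] is the strict positivity of

$$
I_\infty(h)=\iint h(|u|)h(|v|)\frac{\langle u,v\rangle}{|u||v|}\,p_3(u,v)\,du\,dv .
$$

For a family of nonlinear systems, it was proved for $N=3$ in [11] and for all $N$ by Li and Lu [10]. The latter proof writes $p_3$ as a three-particle Gibbs weight times a kernel $f(u,v)$ that collects the other $N-3$ particles. We ask whether this kernel betrays their number, or whether it can be imitated by a change of potential.

**Definition 1.1 (Identifiability with hidden particles).** We say that $n$ particles *identify* a class of potentials if, for all $N,\tilde N\ge n$ and all $\Phi,\tilde\Phi$ in the class,

$$p_n=\tilde p_n\quad\Longrightarrow\quad N=\tilde N\ \text{ and }\ \Phi=\tilde\Phi .$$

Linear systems have to be excluded. If $\Phi(r)=cr^2$, then (1.2) is the law of the differences of independent $\mathcal N(0,I_d/(4c))$ vectors, and $p_n$ does not depend on $N$.

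Let $\mathcal B$ be the class of potentials for which $\Phi(|u-v|)$ is a negative definite kernel in every dimension. This infinite-dimensional cone contains $(a+r^\theta)^\gamma-a^\gamma$ for all $a\ge0$, $\theta\in(0,2]$ and $\gamma\in(0,1]$, and in particular the main family of [10].

**Theorem 1.2.** *The least number of particles that identifies the non-quadratic potentials in $\mathcal B$ is three if $d\ge2$, and four if $d=1$. When $d=1$, two distinct pairs with potentials in this class can share $p_3$ only if $0<\liminf_{r\to\infty}\Phi(r)/r<\infty$.*

The proof has two parts, according to the growth of $\Phi$.

(i) For superlinear potentials, we move two tagged particles together far from the third. The hidden particles then exert an almost deterministic force on them, or a Gaussian one if $\Phi$ grows quadratically. This yields explicit formulas, valid well beyond $\mathcal B$. For growth strictly between linear and quadratic they read

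$$
e^{-U(x)}=\sup_{z}\frac{p_3(z,z+x)}{\sqrt{p_3(z,z)\,p_3(z+x,z+x)}},\qquad N=\frac{2d}{\mathbb E\big[|\mathbf r_{12}|\,U'(|\mathbf r_{12}|)\big]} . \tag{1.3}
$$

(ii) For slower growth, the hidden particles may follow the tagged ones. We pass to a scaling limit along suitable radii, and read $N$ from the cost of a large equilateral triangle. On the line there is no such triangle, and a star–triangle identity allows one particle to hide exactly.

The closest earlier result is Henderson's theorem [9]: for *known* $N$, the pair distribution determines the potential. Frommer, Hanke and Jansen [3] prove an infinite-volume version, and Frommer, Kuna and Tsagkarogiannis [4] expand the potential in correlation functions of all orders. In those settings the particle density is part of the data. Haehne, Casadiego, Peinke and Timme [6] infer the size of a network from time series of its visible units. Here there is no time information, and the unknown potential may compensate for a wrong $N$. We know of no earlier identifiability result in this setting. The integration by parts identities in Section 3 are the classical virial and Yvon–Born–Green identities [7]. Star–triangle identities are well known in integrable lattice models [1].

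Section 2 recovers the potential from $p_3$ up to one scaling factor. Section 3 determines $N$ for superlinear potentials, and Section 4 treats slower growth. Section 5 gives the counterexamples, completes the proof of Theorem 1.2, and constructs an estimator of $N$. Appendix A collects the facts we use about negative definite potentials.

## 2 Recovery of the potential from the stationary density

This section reads the potential from the kernel $p_3$, normalized by its diagonal. Neither convexity nor negative definiteness is needed.

**Definition 2.1.** A potential $\Phi$ is *regular* if

1. it is superlinear, that is, $\Phi(r)/r\to\infty$;
2. it is locally absolutely continuous on $[0,\infty)$, with $\int_0^\infty|\Phi'(r)|e^{-r}dr<\infty$;
3. $\Phi(r)=cr^2+\Phi_1(r)+\Phi_2(r)$, where $c\ge0$, $\Phi_1$ is an even $C^2$ function on $\mathbb R$, and $\Phi_1''(r)\to0$, $\Phi_2(r)\to0$ as $r\to\infty$.

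In this case $c=\lim\Phi(r)/r^2$, and we put $W(r)=\frac2N(\Phi(r)-cr^2)$.

By Lemma A.1, every superlinear member of $\mathcal B$ is regular. For $d\ge2$, so is every potential $c_1\Phi_0+c_2\Psi$ of [10, Section 4] that satisfies Condition 2, once its value at zero is subtracted.

**Theorem 2.2.** *Let $\Phi$ be regular and $N\ge3$, and set*

$$Q(z,x)=\frac{p_3(z,z+x)}{\sqrt{p_3(z,z)\,p_3(z+x,z+x)}} .$$

*Then, for every $x\in\mathbb R^d$,*

$$
\limsup_{|z|\to\infty}Q(z,x)=\exp\Big(-W(x)-\frac{2c}3|x|^2\Big). \tag{2.1}
$$

*In particular, $p_3$ determines $c$ and $W$.*

We first express $Q$ through the conditional law of the $m=N-3$ hidden particles. Condition 3 gives

$$U(x)=\frac\lambda2|x|^2+A(x)+B(x),\qquad\lambda=\frac{4c}N .$$

Here $A$ and $B$ are radial, $A\in C^2(\mathbb R^d)$, and $\nabla^2A$ and $B$ are continuous and vanish at infinity. Fix $x$. For a radial function $J$ and $y=(y_1,\dots,y_m)$, define

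$$
\begin{aligned}
H_J(z,y)&=2J(z)+\sum_j\big[J(y_j)+2J(z-y_j)\big]+\sum_{j<k}J(y_j-y_k),\\
D_J(z,y)&=J(z+x)-J(z)+\sum_j\big[J(z+x-y_j)-J(z-y_j)\big].
\end{aligned}
$$

Thus $H_J(z+x,y)=H_J(z,y)+2D_J(z,y)$. Let $\mu_z^J$ be the probability measure proportional to $e^{-H_J(z,y)}dy$, with expectation $\mathbb E_z^J$. By (1.2) and the Cauchy–Schwarz inequality,

$$
Q(z,x)=e^{-U(x)}\beta(z),\qquad \beta(z):=\frac{\mathbb E_z^U[e^{-D_U}]}{\big(\mathbb E_z^U[e^{-2D_U}]\big)^{1/2}}\le1. \tag{2.2}
$$

The ratio $\beta(z)$ is unchanged if a quantity independent of $y$ is added to $D_U$.

**Lemma 2.3.** *If $c=0$, then $\limsup_{|z|\to\infty}\beta(z)=1$.*

*Proof.* Without convexity, the hidden particles may have several competing positions. We select points $z$ at which the force they exert does not fluctuate.

Let $G(z)=-\log\int e^{-H_A(z,y)}dy$. Since $A$ is superlinear with bounded Hessian, $G$ is $C^2$ and may be differentiated under the integral. Also $G\ge2A-C$. Hence, for each $t\in\mathbb R^d$, the function $G(z)-2\langle t,z\rangle$ has a global minimizer $z=z_t$. As $\nabla G(z_t)=2t$, we have $|z_t|\to\infty$ when $|t|\to\infty$. Until the last paragraph, probabilities refer to $\mu_{z_t}^A$.

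Consider the field

$$F(w)=\nabla A(w)+2\nabla A(w-z)+\sum_k\nabla A(w-y_k).$$

It is $NL$-Lipschitz in $w$, where $L=\sup\|\nabla^2A\|$. Since $\nabla A$ is odd,

$$\nabla_zH_A=2F(z),\qquad\nabla_{y_j}H_A=F(y_j).$$

The conditions $\nabla G(z)=2t$ and $\Delta G(z)\ge0$ give $\mathbb EF(z)=t$ and

$$
\mathbb E|F(z)-t|^2\le\frac12\,\mathbb E\Big[\Delta A(z)+\sum_j\Delta A(z-y_j)\Big]\le dNL. \tag{2.3}
$$

Integration by parts in $y_j$ gives $\mathbb E|F(y_j)|^2=\mathbb E\,\Delta_{y_j}H_A\le dNL$. On the other hand,

$$NL\,|z-y_j|\ge|F(z)-F(y_j)|\ge|t|-|F(z)-t|-|F(y_j)| .$$

Therefore $|z-y_j|\to\infty$ in probability as $|t|\to\infty$. Since $\Delta A$ is bounded and vanishes at infinity, (2.3) now improves to $\mathbb E|F(z)-t|^2\to0$.

By Taylor's formula and the decay of $\nabla^2A$, the difference $D_A-\langle F(z),x\rangle$ tends to zero in probability. Hence $\xi:=e^{\langle t,x\rangle-D_A}\to1$ in probability. The global minimality of $z$ gives

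$$\mathbb E\xi^2=\exp\big(2\langle t,x\rangle-G(z+x)+G(z)\big)\le1 .$$

As $\xi\ge0$, we have $\liminf\mathbb E\xi\ge1$. Thus $\mathbb E(\xi-1)^2\le2-2\mathbb E\xi\to0$.

It remains to restore $B$. The variable $D_B$ is uniformly bounded and tends to zero in probability, so $\xi e^{-D_B}\to1$ in $L^2(\mu_z^A)$. Since $B$ is bounded, $\mu_z^U\le C\mu_z^A$ uniformly in $z$. Hence $e^{\langle t,x\rangle-D_U}=\xi e^{-D_B}\to1$ in $L^2(\mu_z^U)$, and $\beta(z_t)\to1$. ∎

**Lemma 2.4.** *If $c>0$, then $\beta(z)\to\exp(-m\lambda|x|^2/6)$ as $|z|\to\infty$.*

*Proof.* The decay of $\nabla^2A$ gives, for each $\varepsilon>0$, a constant $C_\varepsilon$ with

$$
|\nabla A(u)-\nabla A(v)|\le\varepsilon|u-v|+C_\varepsilon\qquad(u,v\in\mathbb R^d). \tag{2.4}
$$

Put $U_0=U-B$, and let $b=b(z)$ minimize $U_0(b)+2U_0(b-z)$. Then

$$\lambda(3b-2z)+\nabla A(b)+2\nabla A(b-z)=0,$$

so $b=\frac23z+o(|z|)$ by (2.4). In particular, $|b|$ and $|z-b|$ tend to infinity.

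Substitute $y_j=b+\eta_j$. By Taylor's formula at the critical point $b$,

$$U(b+\eta_j)+2U(b+\eta_j-z)-U_0(b)-2U_0(b-z)\longrightarrow\frac{3\lambda}2|\eta_j|^2$$

pointwise. By (2.4), the left side is at least $\lambda|\eta_j|^2-C$, uniformly in $z$. Similarly, with $S=\sum_j\eta_j$,

$$D_U(z,y)-D_U\big(z,(b,\dots,b)\big)\longrightarrow-\lambda\langle x,S\rangle .$$

This difference is bounded in absolute value by $C_x(1+|\eta|)$, because $\nabla U_0$ is Lipschitz and $B$ is bounded. Dominated convergence gives

$$\beta(z)\longrightarrow\frac{\mathbb E\,e^{\lambda\langle x,S\rangle}}{\big(\mathbb E\,e^{2\lambda\langle x,S\rangle}\big)^{1/2}},$$

where $\eta$ has density proportional to

$$\exp\Big(-\frac{3\lambda}2\sum_j|\eta_j|^2-\sum_{j<k}U(\eta_j-\eta_k)\Big).$$

The interaction term does not involve the center of mass, so $S\sim\mathcal N(0,\frac m{3\lambda}I_d)$. The limit is therefore $\exp\big(\frac{m\lambda}6|x|^2-\frac{m\lambda}3|x|^2\big)$. ∎

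**Proof of Theorem 2.2.** By (2.2) and the two lemmas, which are trivial when $m=0$, the left side of (2.1) equals $\exp(-U(x)-m\lambda|x|^2/6)$. We have $U=W+\frac\lambda2|x|^2$ and $(m+3)\lambda/6=2c/3$, which gives (2.1). Since $W(r)=o(r^2)$, the right side of (2.1) determines first $c$ and then $W$. ∎

## 3 Identifiability for superlinear potentials

Since $\Phi(r)=cr^2+\frac N2W(r)$, only $N$ remains to be found. Expectations in this section are taken under (1.2).

**Theorem 3.1 (Counting formula).** *Let $\Phi$ be regular and $N\ge3$. Then*

$$
N\,\mathbb E\big[|\mathbf r_{12}|\,W'(|\mathbf r_{12}|)\big]=2d-4c\,\mathbb E|\mathbf r_{12}|^2. \tag{3.1}
$$

*Assume one of the following:*

- *(i) $c=0$;*
- *(ii) $\Phi$ is not quadratic, and $\Phi(|u-v|)$ is negative definite on $\mathbb R^d$;*
- *(iii) $I_\infty(W')\ne0$.*

*If $\tilde\Phi$ is any regular potential, $\tilde N\ge3$ and $p_3=\tilde p_3$, then $N=\tilde N$ and $\Phi=\tilde\Phi$. In cases (i) and (ii) both sides of (3.1) are positive, so (2.1) and (3.1) recover $N$ and $\Phi$ explicitly.*

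Together with (2.2), case (i) gives (1.3). Case (iii) says that coercivity on the single direction $W'$ is enough to count the particles.

We give one application before the proof. It shows that the kernel $f$ of [10] cannot be absorbed into an effective pair potential, so that Kirkwood's superposition form [7] is not exact for these systems.

**Corollary 3.2.** *Let $N\ge4$, and let $\Phi$ be regular and satisfy (i), (ii) or (iii). Then there is no positive function $\omega$ with $p_3(u,v)=\omega(|u|)\,\omega(|v|)\,\omega(|u-v|)$ for all $u,v$.*

*Proof.* Such a form gives $Q(z,x)=\omega(|x|)/\omega(0)$. By (2.1), $p_3$ is then the density for $\tilde N=3$ and the regular potential $\tilde\Phi=cr^2+\frac32W$. This contradicts Theorem 3.1. ∎

**Proof of Theorem 3.1.** Write (1.2) as $Z^{-1}e^{-H(\mathbf r)}$. For each $i$ we have $e^{-H}\le C\prod_{k\ne i}e^{-U(x_k-x_i)}$. With Conditions 1 and 2 of Definition 2.1, this shows that $e^{-H}$ and its weak gradient are integrable against every polynomial. It also shows that $I_\infty(W')$ converges absolutely. Integration by parts and exchangeability give

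$$d(N-1)=\mathbb E\langle\mathbf r,\nabla H\rangle=\binom N2\,\mathbb E\big[|\mathbf r_{12}|\,U'(|\mathbf r_{12}|)\big].$$

Substituting $U=\frac{2c}Nr^2+W$ yields (3.1).

Suppose that $p_3=\tilde p_3$. By Theorem 2.2, $c=\tilde c$ and $W=\tilde W$, so it suffices to show that $N=\tilde N$. This follows from (3.1) whenever its right side is nonzero.

**Case (i).** The right side equals $2d$.

**Case (ii).** We may assume $c>0$. By (A.1), $W$ is negative definite, and it is not zero. Choose linear coordinates $\mathbf y\in\mathbb R^{d(N-1)}$ in which

$$\frac{2c}N\sum_{i<j}|x_i-x_j|^2=\frac12|\mathbf y|^2.$$

The function $\prod_{i<j}e^{-W(x_i-x_j)}$ of $\mathbf y$ is continuous, positive definite, nonconstant, and equal to one at the origin. By Bochner's theorem it is the characteristic function of a probability measure $\sigma\ne\delta_0$. Gaussian integration gives

$$\mathbb E|\mathbf y|^2=d(N-1)-\frac{\int|\xi|^2e^{-|\xi|^2/2}\,\sigma(d\xi)}{\int e^{-|\xi|^2/2}\,\sigma(d\xi)}<d(N-1).$$

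Since $\mathbb E|\mathbf y|^2=2c(N-1)\,\mathbb E|\mathbf r_{12}|^2$, the right side of (3.1) is positive.

**Case (iii).** Let $\psi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$. Integration by parts along a common shift of all the $\mathbf r_{1j}$ gives

$$\mathbb E\operatorname{div}\psi(\mathbf r_{12})=\sum_{j=2}^N\mathbb E\langle\psi(\mathbf r_{12}),\nabla U(\mathbf r_{1j})\rangle .$$

Exchanging particles 1 and 2 and reflecting shows that $p_3(u,v)=p_3(u,u-v)$. Hence $\mathbb E[\mathbf r_{13}\mid\mathbf r_{12}]=\mathbf r_{12}/2$, and

$$
\mathbb E\big[\operatorname{div}\psi(\mathbf r_{12})-\langle\psi(\mathbf r_{12}),2c\,\mathbf r_{12}+\nabla W(\mathbf r_{12})\rangle\big]=(N-2)\,\mathbb E\langle\psi(\mathbf r_{12}),\nabla W(\mathbf r_{13})\rangle .
$$

Both expectations are the same for the two systems. If $N\ne\tilde N$, the one on the right vanishes for every $\psi$. Then $\int\nabla W(v)p_3(u,v)\,dv=0$ for almost every $u$. Integrating against $\nabla W(u)$ gives $I_\infty(W')=0$, a contradiction. ∎

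## 4 Identifiability for slowly growing potentials

We turn to the members of $\mathcal B$ that are not superlinear. Their growth may oscillate, and no power law at infinity is assumed.

**Theorem 4.1.** *Let $\Phi,\tilde\Phi\in\mathcal B$ and $N,\tilde N\ge3$. Suppose that $\liminf_{r\to\infty}\Phi(r)/r<\infty$ and $p_3=\tilde p_3$. Then $N=\tilde N$ and $\Phi=\tilde\Phi$ in each of the following cases:*

- *(i) $d\ge2$;*
- *(ii) $N,\tilde N\ge4$ and $p_4=\tilde p_4$;*
- *(iii) $\liminf_{r\to\infty}\Phi(r)/r=0$.*

We use throughout that $U$ is nondecreasing and $U(r)/r^2$ is nonincreasing (Appendix A). For $\mathbf x=(x_1,\dots,x_n)$, an integer $m\ge0$ and a radial function $J$, define

$$
\begin{gathered}
Z_m(\mathbf x)=\int\exp\Big(-\sum_{1\le i<j\le n+m}U(x_i-x_j)\Big)dx_{n+1}\cdots dx_{n+m},\\
P_J(\mathbf x)=\sum_{i<j\le n}J(x_i-x_j),\qquad T_J(\mathbf x)=\inf_{y\in\mathbb R^d}\sum_{i\le n}J(x_i-y).
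\end{gathered}
$$

Thus $p_n$ is a constant multiple of $Z_{N-n}(0,\cdot)$. If $J$ is nondecreasing, the infimum may be restricted to the convex hull of $\mathbf x$, since projecting $y$ onto the hull does not increase any $|x_i-y|$.

**Lemma 4.2.** *For $\Phi\in\mathcal B$, as the diameter of $\mathbf x$ tends to infinity,*

$$-\log Z_m(\mathbf x)=(1+o(1))\big(P_U(\mathbf x)+mT_U(\mathbf x)\big).$$

*Proof.* Fix $\varepsilon\in(0,1)$. Dropping the nonnegative interactions among the integrated particles gives

$$Z_m\le e^{-P_U-(1-\varepsilon)mT_U}\Big(\int e^{-\varepsilon U}\Big)^m .$$

The integral is finite because $U(r)/\log r\to\infty$. For the reverse bound, restrict all the integrated particles to the unit ball around a minimizer in $T_U$. Since $U(r+1)\le(1+\varepsilon)U(r)+C_\varepsilon$, this gives $Z_m\ge c_\varepsilon e^{-P_U-(1+\varepsilon)mT_U}$ with $c_\varepsilon>0$. Finally, $P_U\to\infty$. ∎

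Fix a unit vector $e$, and set

$$\Gamma(r)=-\log p_3(re,re),\qquad\ell=\liminf_{r\to\infty}\Gamma(r)/r .$$

At $\mathbf x=(0,re,re)$ we have $P_U=2U(r)$ and $0\le T_U\le U(r)$. Lemma 4.2 therefore gives

$$
(2-o(1))\,U(r)\le\Gamma(r)\le(N-1+o(1))\,U(r). \tag{4.1}
$$

Suppose that $\ell<\infty$. We choose radii $R_k\to\infty$ with $\varepsilon_k:=\Gamma(R_k)/R_k\to\ell$. If $\ell>0$, any such sequence will do. If $\ell=0$, fix $r_0>0$ with $\Gamma>0$ on $[r_0,\infty)$, and let $R_k$ minimize $\Gamma(r)/r$ on $[r_0,r_0+k]$. In both cases the choice depends only on $p_3$, and

$$
\liminf_{k\to\infty}\frac{\Gamma(sR_k)}{\Gamma(R_k)}\ge s\qquad(0<s\le1). \tag{4.2}
$$

**Lemma 4.3.** *Let $\Phi\in\mathcal B$ and $\ell<\infty$. Along a subsequence, the functions*

$$V_k(r)=\frac{(N-1)\,U(R_kr)}{\Gamma(R_k)}$$

*converge in $C^1_{\rm loc}(0,\infty)$ to a nondecreasing real-analytic function $V$. Set $V(0)=0$. Then*

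$$
V(1)=1,\qquad V(s)\ge s\quad(0\le s\le1), \tag{4.3}
$$

*and, for every $m\ge0$ and every $\mathbf x$ of positive diameter,*

$$
\lim_{k\to\infty}\frac{-\log Z_m(R_k\mathbf x)}{\Gamma(R_k)}=\frac{P_V(\mathbf x)+mT_V(\mathbf x)}{N-1}. \tag{4.4}
$$

*Proof.* By (4.1), $V_k(1)$ is bounded. The compactness of Bernstein functions recalled in Appendix A gives the subsequence and the limit $V$, which may jump at zero. By (4.1) and (4.2), $V(s)\ge s$ on $[0,1]$. Restricting $y$ to the convex hull, we deduce that

$$
T_V(\mathbf x)\ge\min_y\sum_i|x_i-y|\qquad\text{if }\operatorname{diam}\mathbf x\le1. \tag{4.5}
$$

Pointwise convergence gives $P_{V_k}\to P_V$ and $\limsup T_{V_k}\le T_V$. For the opposite inequality, take minimizers $y_k$ for $T_{V_k}$ in the convex hull. Along any subsequence with $y_k\to y$, we have $\liminf V_k(x_i-y_k)\ge V(x_i-y)$. This follows from locally uniform convergence if $y\ne x_i$, and from $V(0)=0$ otherwise. Thus $T_{V_k}\to T_V$, and Lemma 4.2 gives (4.4).

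Finally, take $\mathbf x=(0,e,e)$ and $m=N-3$. The left side of (4.4) equals one, and $T_V\ge1$ by (4.5). Hence $N-1\ge2V(1)+N-3$, which forces $V(1)=1$. ∎

**Proof of Theorem 4.1.** The two systems share $\Gamma$, and $\ell<\infty$ by (4.1). Apply Lemma 4.3 to both along a common subsequence, with limits $V$ and $\tilde V$. We first prove that $N=\tilde N$.

**Case (i).** By (4.4), every triple $\mathbf x$ of positive diameter satisfies

$$
\frac{P_V(\mathbf x)+(N-3)T_V(\mathbf x)}{N-1}=\frac{P_{\tilde V}(\mathbf x)+(\tilde N-3)T_{\tilde V}(\mathbf x)}{\tilde N-1}. \tag{4.6}
$$

We claim that $V=\tilde V$. By (4.3), $V'(1)\le1$. Choose $\delta\in(0,\frac12)$ with $V'\le2$ on $[1-2\delta,1]$, and let $r\in[1-\delta,1]$. Then

$$
\begin{aligned}
2V(s)+V(r-s)&\ge2s+V(r)-2s=V(r)&&\text{for }0\le s\le\delta,\\
2V(s)+V(r-s)&\ge r+s\ge1\ge V(r)&&\text{for }\delta\le s\le r.
\end{aligned}
$$

Thus $T_V(0,re,re)=V(r)$, and the left side of (4.6) at this triple equals $V(r)$. The same argument applies to $\tilde V$. So $V=\tilde V$ on an interval, and by analyticity on $(0,\infty)$.

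Since $d\ge2$, we can now take for $\mathbf x$ an equilateral triangle of side one. Then $P_V=3$, and $T:=T_V(\mathbf x)\ge\sqrt3$ by (4.5). Equation (4.6) becomes

$$T-\frac{2T-3}{N-1}=T-\frac{2T-3}{\tilde N-1}.$$

As $2T-3>0$, we obtain $N=\tilde N$.

**Case (ii).** At $\mathbf x=(0,0,e,e)$, equations (4.3) and (4.5) give $P_V=4$ and $T_V=2$. By (4.4) with $m=N-4$,

$$\lim_{k\to\infty}\frac{-\log p_4(0,R_ke,R_ke)}{\Gamma(R_k)}=\frac{2(N-2)}{N-1}.$$

The same identity holds with $\tilde N$, so $N=\tilde N$.

**Case (iii).** Here $\ell=0$. We show that a distant particle can be removed without affecting the others. For large $k$,

$$
V_k(1)-V_k(1-s)\le\tfrac32s\qquad(0\le s\le1).
$$

For $s\le\frac34$ this follows from (4.3) and convergence in $C^1[\frac14,1]$. For $s\ge\frac34$ it follows from $V_k(1)\le\frac98$. Undoing the scaling, and using the minimality of $R_k$ and (4.1), we get

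$$(N-1)\big[U(R_k)-U(R_k-r)\big]\le\tfrac32\varepsilon_kr\le\tfrac53(N-1)U(r)+C\qquad(0\le r\le R_k),$$

with $C$ independent of $k$. Since $U$ is nonnegative and nondecreasing,

$$
U(R_k)-U(R_ke+y)\le\tfrac53U(y)+C\qquad(y\in\mathbb R^d). \tag{4.7}
$$

For fixed $y$, the left side tends to zero. Indeed, $|U(r)-U(R)|\le U(R)\,|r^2/R^2-1|$, and $U(R_k)/R_k\to0$.

Let $m=N-3$. We claim that, for every $x\in\mathbb R^d$,

$$e^{(N-1)U(R_k)}Z_m(-R_ke,0,x)\longrightarrow Z_m(0,x).$$

The integrands converge pointwise. By (4.7), each integrated particle $y$ contributes at most

$$C\exp\big(-U(y)-U(y-x)+\tfrac53U(y)\big)\le C_xe^{-U(y)/6},$$

so dominated convergence proves the claim. By translation invariance,

$$\frac{Z_m(0,x)}{Z_m(0,0)}=\lim_{k\to\infty}\frac{p_3(R_ke,R_ke+x)}{p_3(R_ke,R_ke)}=:q(x).$$

The same argument applies to the second system, with the same function $q$. Now use (4.4) for the pair $\mathbf x=(0,e)$, where $P_V=T_V=1$:

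$$\frac{N-2}{N-1}=\lim_{k\to\infty}\frac{-\log q(R_ke)}{\Gamma(R_k)}=\frac{\tilde N-2}{\tilde N-1}.$$

Hence $N=\tilde N$.

In all three cases we conclude by Henderson's argument [9]. The potentials grow at most quadratically and all moments are finite, so

$$\int(p_N-\tilde p_N)\log\frac{p_N}{\tilde p_N}=\binom N2\int(\tilde U-U)(p_2-\tilde p_2)=0 .$$

Thus the continuous densities $p_N$ and $\tilde p_N$ coincide. Their values at $(0,\dots,0)$ and $(x,0,\dots,0)$ give $U(x)=\tilde U(x)$. ∎

## 5 The least number of observed particles

Two examples show that the numbers in Theorem 1.2 cannot be lowered.

**Example 5.1 (Two particles do not suffice, in any dimension).** Let $K_\alpha$ be the modified Bessel function of the second kind, and let $M_\alpha(r)$ be the multiple of $r^\alpha K_\alpha(r)$ with $M_\alpha(0)=1$. Its Fourier transform on $\mathbb R^d$ is a multiple of $(1+|\xi|^2)^{-\alpha-d/2}$, and $M_{1/2}(r)=e^{-r}$. Hence $M_{1/2}*M_{1/2}$ is a multiple of $M_\alpha$ with $\alpha=1+d/2$. It follows that the pairs

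$$N=3,\quad\Phi(r)=\tfrac32r\qquad\text{and}\qquad\tilde N=2,\quad\tilde\Phi(r)=r-\log M_\alpha(r)$$

both have $p_2(u)\propto e^{-|u|}M_\alpha(|u|)$. Both potentials are non-quadratic and belong to $\mathcal B$. For $\tilde\Phi$, this is because

$$-\frac d{ds}\log M_\alpha(\sqrt s)=\frac{K_{\alpha-1}(\sqrt s)}{2\sqrt s\,K_\alpha(\sqrt s)}$$

is completely monotone, by a theorem of Grosswald [5].

**Example 5.2 (Three particles do not suffice on the line).** For $d=1$, the pairs

$$N=4,\quad\Phi(r)=2\log\cosh r\qquad\text{and}\qquad\tilde N=3,\quad\tilde\Phi(r)=\tfrac32\Big(\log\cosh r+\log\cosh\frac r2\Big)$$

have the same $p_3$. Both potentials are smooth and strictly convex. They lie in $\mathcal B$ because

$$\log\cosh r=\sum_{k\ge1}\log\Big(1+\frac{4r^2}{(2k-1)^2\pi^2}\Big).$$

By (1.2), the equality $p_3=\tilde p_3$ follows from the star–triangle identity

$$
\int_{\mathbb R}\prod_{i=1}^3\operatorname{sech}(y-x_i)\,dy=\frac\pi2\prod_{i<j}\operatorname{sech}\frac{x_i-x_j}2. \tag{5.1}
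$$

To check it, put $t=e^y$ and $a_i=e^{x_i}$. By partial fractions, the left side is

$$8a_1a_2a_3\int_0^\infty\frac{t^2\,dt}{\prod_i(t^2+a_i^2)}=\frac{4\pi\,a_1a_2a_3}{(a_1+a_2)(a_1+a_3)(a_2+a_3)},$$

which equals the right side.

**Proof of Theorem 1.2.** Let $\Phi,\tilde\Phi\in\mathcal B$ be non-quadratic, with $p_3=\tilde p_3$. If $\Phi$ is superlinear, then so is $\tilde\Phi$ by (4.1). Both are regular by Lemma A.1, and Theorem 3.1(ii) shows that the pairs coincide. Otherwise Theorem 4.1 applies. Since $p_4$ determines $p_3$, this proves that the stated numbers suffice, and it also proves the last assertion. Examples 5.1 and 5.2 show that the numbers are minimal. ∎

Identifiability implies that $N$ can be learned exactly from snapshots. The argument uses the separation by countable unions of closed sets of Dembo and Peres [2].

**Corollary 5.3.** *Let $n=3$ if $d\ge2$, and $n=4$ if $d=1$. There are estimators $\widehat N_M$, based on $M$ independent samples from $p_n$, with the following property. Suppose that $N\ge n$, that $\Phi\in\mathcal B$ is non-quadratic, and that $\Phi(r)\ge r^\varepsilon$ for some $\varepsilon>0$ and all large $r$. Then, almost surely, $\widehat N_M=N$ for all large $M$.*

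*Proof.* Let $\mathcal C_k$ be the set of Bernstein functions $g$ on $(0,\infty)$ with

$$g(1)\le k,\qquad g(1)-2g(2)+g(3)\le-\frac1k,\qquad g(s)\ge\frac{s^{1/k}}k\quad(s\ge1).$$

It is compact under locally uniform convergence. Each $g\in\mathcal C_k$ defines a non-quadratic potential $g(r^2)-g(0+)$ in $\mathcal B$. Every $\Phi$ in the statement arises in this way for some $k$, since a Bernstein function is affine or strictly concave.

Let $\mathcal P_{N',k}$ be the set of densities $p_n$ obtained from $\mathcal C_k$ with $N'\ge n$ particles. The constant $g(0+)$ cancels in (1.2), so by dominated convergence $\mathcal P_{N',k}$ is compact in $L^1$. It is therefore compact for the uniform distance between distribution functions.

Enumerate the pairs $(N',k)$. Let $\widehat N_M$ be the label $N'$ of the first set within distance $M^{-1/3}$ of the empirical distribution, or $n$ if there is none. Almost surely, the empirical distribution is eventually within $M^{-1/3}$ of the true one [8]. The first set containing the true law has label $N$, by Theorem 1.2. The finitely many earlier sets lie at positive distance from the true law, so they are eventually rejected. ∎

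**Remark 5.4.** Corollary 5.3 gives no bound on the number of samples required. We also do not classify the exceptional pairs on the line. Further identities of the form (5.1) are satisfied by the Faddeev–Volkov weights [1, Eq. (12)], whose potentials again grow linearly.

## Appendix A. Negative definite potentials

We recall the standard facts used above; see [13, 14].

A symmetric kernel $k$ is *negative definite* if $\sum_{i,j}a_ia_jk(u_i,u_j)\le0$ whenever $\sum_ia_i=0$. In that case $e^{-tk}$ is positive definite for all $t>0$. For a potential $\Phi$, the kernel $\Phi(|u-v|)$ is negative definite on $\mathbb R^d$ if and only if it has a Lévy–Khintchine representation

$$
\Phi(|x|)=c|x|^2+\int_{\mathbb R^d\setminus\{0\}}\big(1-\cos\langle\xi,x\rangle\big)\,\nu(d\xi). \tag{A.1}
$$

Here $c\ge0$, and $\nu$ is an orthogonally invariant positive measure with $\int\min(1,|\xi|^2)\,d\nu<\infty$. The integral term is $o(|x|^2)$.

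A *Bernstein function* is a nonnegative function on $(0,\infty)$ with completely monotone derivative. By Schoenberg's theorem, a potential lies in $\mathcal B$ if and only if $\Phi(r)=g(r^2)$ for a Bernstein function $g$. Such a function is real-analytic, nondecreasing and concave, so $g(s)/s$ is nonincreasing.

A pointwise limit of Bernstein functions is a Bernstein function, and the convergence is locally uniform on $(0,\infty)$ together with all derivatives [14, Chapter 3]. Since $g(s)\le g(1)\max(1,s)$, every sequence with $g_k(1)$ bounded has a subsequence converging in this sense.

**Lemma A.1.** *If $\Phi(|u-v|)$ is negative definite on $\mathbb R^2$, then $\Phi$ satisfies Condition 3 of Definition 2.1. Every superlinear member of $\mathcal B$ is regular.*

*Proof.* Use (A.1) in dimension two, and set

$$\Phi_1(r)=\int_{|\xi|\le1}(1-\cos r\xi_1)\,d\nu+\nu(|\xi|>1),\qquad\Phi_2(r)=-\int_{|\xi|>1}\cos(r\xi_1)\,d\nu .$$

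Then $\Phi_1''(r)=\int_{|\xi|\le1}\xi_1^2\cos(r\xi_1)\,d\nu$. By rotation invariance, the finite measures $\xi_1^2\mathbf 1_{|\xi|\le1}\nu$ and $\mathbf 1_{|\xi|>1}\nu$ have absolutely continuous projections on the first axis. The Riemann–Lebesgue lemma gives $\Phi_1''\to0$ and $\Phi_2\to0$.

A member of $\mathcal B$ is continuous at zero and smooth on $(0,\infty)$, with $0\le\Phi'(r)\le2\Phi(r)/r$. So $\Phi'$ is integrable near zero and is $O(r)$ at infinity, which gives Condition 2. ∎
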